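\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{dff}[thm]{Definition}
\newtheorem{ex}[thm]{Example}

\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\Kc{\mathcal{K}}
\def\Xc{\mathcal{X}}
\def\Rb{\bar{R}}
\def\tb{\bar{t}}
\def\ep{\epsilon}
\def\dl{\delta}
\def\ga{\gamma}
\def\lm{\lambda}
\def\vth{\vartheta}
\def\Vc{\check{V}}
\def\Qc{\check{Q}}
\DeclareMathOperator*{\argmax}{argmax}

\title{A Correction and a Short Proof of the Optimality Gap for Approximate State Representations in Dec-POMDPs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Planning in a Decentralized Partially Observable Markov Decision Process (Dec-POMDP) requires compressing both common and private histories. The main theorem of Kao and Subramanian bounds the value lost by such a compression. We show that this theorem is false as stated: with two agents, a single time step and all error parameters equal to zero, the loss can be positive. We then give a short proof of a corrected theorem. Under the original hypotheses, the original bound holds with its private part halved and one term added. The new term measures how well the agents can regenerate their joint history from their separate summaries, and there are instances where it equals the loss. Under one further condition, which is automatic for a single agent, injective compressions or conditionally independent private histories, we recover the original bound with its original constants. The proof consists of a coupling, an averaging argument and a backward induction.
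\end{abstract}

\section{\uppercase{Introduction}}
In a Dec-POMDP, several agents with different information pursue a shared reward. The common information (CI) approach \cite{NMT} turns this into the problem of a single coordinator, who sees the common observations and tells each agent how to act on each possible private history. The states and actions of the resulting dynamic program (DP) both grow with time. Kao and Subramanian \cite{KS} proposed to replace private histories by approximate sufficient private states (ASPSs), and the common history by an approximate sufficient common state (ASCS). Their main result, Theorem~7, bounds the gap between the original and the compressed DP in terms of four error parameters.\footnote{All statements and numbers attributed to \cite{KS} refer to the arXiv version of October 2021.}

Our aim is a simpler proof of that result. It cannot be proved as stated, because it is false (Example~\ref{ex:counter}). The ASPS conditions ask that the agents' summaries be sufficient when pooled, whereas each agent must act on its own summary. What we prove instead is Theorem~\ref{thm:main}. It has the same hypotheses and accounts for the missing loss through a quantity that we call the deficiency. When the deficiency is small, it gives the full conclusion of \cite{KS}. Proposition~\ref{prop:sharp} shows that the added term is attained for every initial distribution of private observations and every compression of them.

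The argument in \cite{KS} passes through seven intermediate results, four inductions and an intermediate DP. Most of that work compares optimal continuations after different histories and prescriptions. We compare two histories only under one fixed policy tree, which takes a short coupling argument. Each agent then invents a history consistent with its summary and follows the tree that an optimal solution assigns to the invented history. The complete proof is in Section~\ref{sec:analysis} and uses no result of \cite{KS}.

\paragraph{Related Work.}
For a single agent, the loss from compressing histories is bounded by the theory of approximate information states \cite{SM,SSSM}, and our final induction is the standard one from that theory. From \cite{KS} we keep the definitions, the idea of acting as a representative history would, and the accumulation of one-step losses. Our Lemma~\ref{lem:tree} plays the role of their Lemma~15. It is a version of the simulation lemma \cite{KeS}, stated for policy trees \cite{HBZ}.

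For several agents, Oliehoek et al.\ \cite{OWS} merge, without loss, private histories that induce the same belief on the state and on the other agents' histories. Tavafoghi et al.\ \cite{TOT} propose weaker conditions, and Mao et al.\ \cite{MZMB} study injective embeddings. The exact result closest to our argument is that of Tang et al.\ \cite{TST} on unilaterally sufficient information, where discarded information is replaced by private randomization. Among later works, \cite{KhS} carries the framework of \cite{KS} over to constrained problems, and \cite{SaM} bounds a Nash gap for truncated histories under forgetting conditions. We know of no earlier correction or second proof of the theorem of \cite{KS}.

The deficiency comes from the comparison of experiments of Blackwell \cite{Bl} and Le Cam \cite{LC}, as does the minimax argument for its sharpness. Garblings with shared randomness were used to compare the information of teams by Lehrer et al.\ \cite{LRS}; see also \cite{HY}. Example~\ref{ex:chsh} is the CHSH game \cite{CHSH} with the correlation of Popescu and Rohrlich \cite{PR}.

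\section{\uppercase{Preliminaries}}
\paragraph{Notation.}
Agents are indexed by superscripts and time by subscripts. The superscript $-n$ stands for all agents other than $n$, and $\tb=T-t$. We write $\Kc(p,p')=\frac12\sum_x|p(x)-p'(x)|$ for the total variation distance.\footnote{The proofs in \cite{KS} also use total variation, and treat the Wasserstein distance by rescaling the error parameters. The same convention applies here.} Two distributions $p,p'$ can be coupled so that the samples differ with probability $\Kc(p,p')$, and
\begin{equation}\label{eq:tv}
\max_{|f|\le M}\big(\E_pf-\E_{p'}f\big)=2M\,\Kc(p,p').
\end{equation}

\subsection{Dec-POMDP Model}
There are $N$ agents, a horizon $T$, and finite sets of states, actions and observations. The state $S_1$ has a given distribution. At time $t$, an observation $O_t=(O_t^0,\dots,O_t^N)$ is drawn from a distribution depending on $S_t$. Agent $n$ sees $(O_t^0,O_t^n)$ and takes an action $A_t^n$. The reward $R_t$ and the next state $S_{t+1}$ are drawn from distributions depending on $S_t$ and $A_t=A_t^{1:N}$. The team maximizes $\E\sum_{t=1}^TR_t$. Throughout, $|R_t|\le\Rb$.

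\subsection{Common Information based DP}
The full private state (FPS) of agent $n$ is $H_t^n=(A_{1:t-1}^n,O_{1:t}^n)$. A prescription $\Gamma_t=\Gamma_t^{1:N}$ is a tuple of maps, one per agent, which sets $A_t^n=\Gamma_t^n(H_t^n)$. The coordinator chooses it from the full common state (FCS) $H_t^0=(O_{1:t}^0,\Gamma_{1:t-1})$.

We write $c$ for a value of $H_t^0$ and $h$ for a value of $H_t=H_t^{1:N}$. Probabilities given $c$ are computed under the prescriptions listed in $c$. A current action or prescription in a conditioning is an exogenous input. As in \cite{KS}, conditions and value functions concern only those $c$ and $(c,h)$ that are \emph{admissible}, meaning that they have positive probability. The uncompressed DP is $V_{T+1}=0$ and
\begin{equation}\label{eq:dp}
Q_t(c,\ga)=\E\big[R_t+V_{t+1}((c,\ga,O_{t+1}^0))\,\big|\,c,\ga\big],\qquad V_t(c)=\max_\ga Q_t(c,\ga).
\end{equation}

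\section{\uppercase{Approximate State Representations}}
Definitions~\ref{dff:ASPS} and~\ref{dff:ASCS} are those of \cite{KS}, in lighter notation.

\subsection{Compressing Private States}
\begin{dff}\label{dff:ASPS}
Summaries $Z_t^n=\vth_t^n(H_t^0,H_t^n)$, written jointly as $Z_t=Z_t^{1:N}=\vth_t(H_t^0,H_t)$, form an $(\ep_p,\dl_p)$-ASPS if the following hold for all $(c,h)$ and $a$, with $z=\vth_t(c,h)$.
\begin{enumerate}[label=\textbf{(ASPS\arabic*)},leftmargin=*,itemsep=0pt]
\item $Z_{t+1}^n=\phi_{t+1}^n(Z_t^n,\Gamma_t,O_{t+1}^0,O_{t+1}^n)$ for some maps $\phi_{t+1}^n$, for $t<T$.
\item $\big|\E[R_t|c,h,a]-\E[R_t|c,z,a]\big|\le\ep_p/4$.
\item $\Kc\big(\P(O_{t+1}|c,h,a),\P(O_{t+1}|c,z,a)\big)\le\dl_p/8$, for $t<T$.
\end{enumerate}
\end{dff}

An ASPS-based prescription $\lm=\lm^{1:N}$ sets $A_t^n=\lm^n(Z_t^n)$. At an FCS $c$ we identify it with the prescription $h^n\mapsto\lm^n(\vth_t^n(c,h^n))$, so that $Q_t(c,\lm)$ is defined.

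Definition~\ref{dff:ASPS} does not control the correlation between agents that is lost in the compression. The next definition measures it.

\begin{dff}\label{dff:eta}
A \emph{decoder} at $c$ is a tuple $\sigma=\sigma^{1:N}$ in which $\sigma^n$ sends each value $z^n$ of $\vth_t^n(c,\cdot)$ to an FPS of agent $n$ with summary $z^n$. Put $\sigma(z)=(\sigma^1(z^1),\dots,\sigma^N(z^N))$. The \emph{deficiency} at $c$ is
\[
\eta_t(c)=\min\ \Kc\big(\P(H_t|c),\,\P(\sigma(Z_t)|c)\big),
\]
where the minimum is over the distribution of a random decoder $\sigma$ drawn independently of $H_t$. Let $\eta_t=\max_c\eta_t(c)$.
\end{dff}

There are finitely many decoders, so the minimum exists. The decoded history need not be close to the true one, since only their distributions are compared. Decoders appear only in the analysis, and all policies remain deterministic.

\subsection{Compressing Common States}
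\begin{dff}\label{dff:ASCS}
A summary $Z_t^0=\vth_t^0(H_t^0)$ is an $(\ep_c,\dl_c)$-ASCS if the following hold for all $c$ and all ASPS-based $\lm$, with $z^0=\vth_t^0(c)$.
\begin{enumerate}[label=\textbf{(ASCS\arabic*)},leftmargin=*,itemsep=0pt]
\item $\vth_{t+1}^0((c,\lm,o^0))=\phi_{t+1}^0(z^0,\lm,o^0)$ for some map $\phi_{t+1}^0$, for $t<T$.
\item $\big|\E[R_t|c,\lm]-\E[R_t|z^0,\lm]\big|\le\ep_c$.
\item $\Kc\big(\P(O_{t+1}^0|c,\lm),\P(O_{t+1}^0|z^0,\lm)\big)\le\dl_c/2$, for $t<T$.
\end{enumerate}
\end{dff}

Conditioning on $z^0$ averages over the FCSs with that summary; any fixed choice of weights will do. The compressed DP is $\Vc_{T+1}=0$ and
\begin{equation}\label{eq:cdp}
\Qc_t(z^0,\lm)=\E\big[R_t+\Vc_{t+1}(\phi_{t+1}^0(z^0,\lm,O_{t+1}^0))\,\big|\,z^0,\lm\big],\qquad\Vc_t(z^0)=\max_\lm\Qc_t(z^0,\lm).
\end{equation}

\subsection{Main Result}\label{sec:main}
Define the private and common error terms
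\[
G_t^p=\frac{\tb(\tb+1)}2(\ep_p+T\Rb\dl_p)+(\tb+1)\ep_p,\qquad G_t^c=(\tb+1)\ep_c+\tb\,T\Rb\dl_c.
\]
Theorem~7 of \cite{KS} asserts that, for every $c$ and $\ga^*\in\argmax_\ga Q_t(c,\ga)$, some $\lm$ satisfies
\begin{equation}\label{eq:claim}
V_t(c)-\Vc_t(\vth_t^0(c))\le Q_t(c,\ga^*)-\Qc_t(\vth_t^0(c),\lm)\le G_t^p+G_t^c.
\end{equation}
The first inequality holds for every $\lm$, by the definitions of $V_t$ and $\Vc_t$. The second can fail.

\begin{ex}\label{ex:counter}
Let $N=2$, $T\ge1$ and $0\le q<1/2$. Let $X_1,X_2,\dots$ be independent uniform signs. Agent~1 observes $O_t^1=X_t$ and has only one action. Agent~2 observes a copy $O_t^2$ of $X_t$, flipped independently with probability $q$, and chooses a sign $A_t^2$. The reward is $R_t=X_tA_t^2$, the common observation is $O_t^0=R_{t-1}$ with $R_0=0$, and the state is $(X_t,R_{t-1})$. Take $Z_t^1=O_t^1$, and take $Z_t^2$ and $Z_t^0$ to be constant.

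Given $(c,h,a)$, the reward and the distribution of $O_{t+1}$ depend only on $Z_t^1$ and $a$, so this is a $(0,0)$-ASPS. An ASPS-based prescription makes $A_t^2$ constant, and then $R_t=O_{t+1}^0$ is a uniform sign for every $c$. Hence $Z_t^0$ is a $(0,0)$-ASCS and $\Vc_1=0$. So \eqref{eq:claim} asserts that $V_1\le0$. But playing $A_t^2=O_t^2$ shows that $V_1\ge(1-2q)T>0$.
\end{ex}

The error in \cite{KS} can be seen in the proofs of their Proposition~13 and Corollary~16. Both build a new prescription by assigning a joint action to each joint summary or joint history. The $n$th component of such a map can depend on the other agents' information, so it need not be a prescription. Here is the corrected result.

\begin{thm}\label{thm:main}
Take any $(\ep_p,\dl_p)$-ASPS and any $(\ep_c,\dl_c)$-ASCS. For every $t$, every FCS $c$ and every $\ga^*\in\argmax_\ga Q_t(c,\ga)$, there is an ASPS-based prescription $\lm$ with
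\begin{equation}\label{eq:main}
V_t(c)-\Vc_t(\vth_t^0(c))\le Q_t(c,\ga^*)-\Qc_t(\vth_t^0(c),\lm)\le\tfrac12G_t^p+G_t^c+2\Rb\sum_{s=t}^T(T-s+1)\eta_s.
\end{equation}
In particular, \eqref{eq:claim} holds under the additional condition
\[
\textup{\textbf{(ASPS4)}}\qquad\Rb\,\eta_s\le\ep_p/4\quad\text{for all }s.
\]
\end{thm}

The added term is needed for every initial information structure with positive deficiency.

\begin{prop}\label{prop:sharp}
Fix $T$, $\Rb$, any distribution of $O_1^{1:N}$ on a finite product set, and any compressions $Z_1^n=\vth^n(O_1^n)$. These data extend to a Dec-POMDP with constant $O_1^0$, a $(0,0)$-ASPS and a $(0,0)$-ASCS such that $\eta_s=0$ for $s\ge2$ and $V_1-\Vc_1=2T\Rb\eta_1$. Thus \eqref{eq:main} is an equality at $t=1$.
\end{prop}

The proof is in Appendix~\ref{app:sharp}. These instances satisfy Definition~\ref{dff:ASPS} for every $\ep_p\ge0$. For $T=1$ and $\ep_c=0$, they satisfy \eqref{eq:claim} only if $\Rb\eta_1\le\ep_p/2$. Hence (ASPS4) cannot be relaxed by more than a factor of two.

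\subsection{Comparisons to Existing Schemes}\label{sec:comparison}
The deficiency is small when each agent's summary predicts the other agents' \emph{histories} almost as well as its own history does. The following bound is proved in Appendix~\ref{app:comparison}.

\begin{prop}\label{prop:eta}
$\displaystyle\eta_t(c)\le\sum_{n=1}^N\E\Big[\Kc\big(\P(H_t^{-n}|c,H_t^n),\,\P(H_t^{-n}|c,Z_t^n)\big)\,\Big|\,c\Big]$.
\end{prop}

\paragraph{Relation to \cite{KS}.}
For $N=1$ the right side is zero, so \eqref{eq:claim} holds with no added condition. This covers the reading of \cite{KS} in which a prescription may be any map from the joint history, or joint summary, to joint actions. Under that reading the team is a single agent, and Section~\ref{sec:analysis} proves their theorem in full.

\paragraph{Relation to \cite{NMT,MZMB,OWS,TST}.}
The right side is also zero if the private compressions are injective, as in \cite{NMT,MZMB}, or if the private histories are independent given $c$. More generally, it is zero if $H_t^n$ and $H_t^{-n}$ are independent given $(c,Z_t^n)$ for each $n$, which is the kind of condition imposed in \cite{OWS,TST}. In all these cases \eqref{eq:claim} holds, even with $G_t^p$ halved.

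\paragraph{Relation to \cite{TOT}.}
Sufficient private information is required to predict the other agents' \emph{summaries}: $\P(Z_t^{-n}|c,h^n)=\P(Z_t^{-n}|c,z^n)$. This condition is called (SPI4) in \cite{KS}. It excludes Example~\ref{ex:counter}, but adding it does not restore \eqref{eq:claim}.

\begin{ex}\label{ex:chsh}
Let $T=1$, let the state consist of independent uniform bits $X^1,X^2,U$, and let $O^0$ be constant. The agents observe $O^1=(X^1,U)$ and $O^2=(X^2,U\oplus X^1X^2)$ and choose bits. They earn $1$ if $A^1\oplus A^2=X^1X^2$, and $0$ otherwise. The summaries $Z^n=X^n$ and $Z^0=H^0$ have all four errors zero. They satisfy (SPI4), because each agent's observation is independent of the other agent's summary.

If each agent plays the second bit it observes, the reward is $1$. On the other hand, the four equations $\lm^1(x^1)\oplus\lm^2(x^2)=x^1x^2$ sum to $0=1$ modulo $2$, so one of them fails. Thus $V_1=1$ and $\Vc_1\le3/4$.
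\end{ex}

\section{\uppercase{Optimality Gap Analysis}}\label{sec:analysis}

\subsection{Values of Policy Trees}
A \emph{tree} for agent $n$ at time $t$ consists of a root action and, if $t<T$, a tree at time $t+1$ for each next observation $(o^0,o^n)$. For a tuple $\tau$ of trees, one per agent, let $J_t(c,h,\tau)$ be the expectation of $\sum_{s=t}^TR_s$ given $(c,h)$ when the agents follow $\tau$. Then $|J_t|\le(\tb+1)\Rb$.

Let $a$ be the joint root action of $\tau$, let $\tau_o$ be the tuple of subtrees selected by $o$, and let $\ga_a$ be the constant prescription with value $a$. Conditioning on $O_{t+1}$ gives, for $t<T$,
\begin{equation}\label{eq:J}
J_t(c,h,\tau)=\E[R_t|c,h,a]+\sum_o\P(o|c,h,a)\,J_{t+1}\big((c,\ga_a,o^0),(h,a,o^{1:N}),\tau_o\big),
\end{equation}
where the sum is over $o$ of positive probability. For $t=T$ only the first term is present.

A \emph{plan} $\pi(h)=(\pi^1(h^1),\dots,\pi^N(h^N))$ gives each agent a tree depending on its own FPS. Its root actions form a prescription, and
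\begin{equation}\label{eq:plan}
Q_t(c,\ga)=\max\big\{\E[J_t(c,H_t,\pi(H_t))\,|\,c]:\ \pi\text{ is a plan with root prescription }\ga\big\}.
\end{equation}
This is the equivalence behind the CI approach \cite{NMT}. To check it, note that by \eqref{eq:dp}, $Q_t(c,\ga)$ is the best value of a coordinator's policy that starts with $\ga$ at $c$. Under such a policy, each action of agent $n$ is determined by $H_t^n$ and its later observations, which defines a plan. Conversely, the coordinator can prescribe any plan, since at time $s$ it knows $O_{t+1:s}^0$, and $H_s^n$ contains $H_t^n$ and $O_{t+1:s}^n$.

\subsection{Proof of Theorem~\ref{thm:main}}
Put
\[
B_t=\tfrac12\big[\tb(\ep_p+T\Rb\dl_p)+\ep_p\big],\qquad L_t=B_t+2(\tb+1)\Rb\eta_t.
\]
The main step is that using an ASPS-based prescription once costs at most $L_t$.

\begin{prop}\label{prop:step}
For every FCS $c$ there is an ASPS-based $\lm$ with $V_t(c)\le Q_t(c,\lm)+L_t$.
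\end{prop}

Its proof uses one lemma.

\begin{lem}\label{lem:tree}
If $(c,h)$ and $(c,h')$ are admissible and $\vth_t(c,h)=\vth_t(c,h')$, then $|J_t(c,h,\tau)-J_t(c,h',\tau)|\le B_t$ for every tuple of trees $\tau$.
\end{lem}

\begin{proof}
We use backward induction and compare \eqref{eq:J} for $h$ and $h'$. By (ASPS2) the first terms differ by at most $\ep_p/2$, which settles $t=T$. For $t<T$, (ASPS3) lets us couple the two next observations so that they differ with probability at most $\dl_p/4$. When they agree, the next FCSs and subtrees coincide, and the next summaries coincide by (ASPS1). The two values of $J_{t+1}$ then differ by at most $B_{t+1}$. Otherwise they differ by at most $2T\Rb$. The total is at most $\ep_p/2+B_{t+1}+T\Rb\dl_p/2=B_t$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:step}]
All expectations are given $c$. Let $M=(\tb+1)\Rb$, and by \eqref{eq:plan} let $\pi$ be a plan with value $V_t(c)$. Put $F(h)=J_t(c,h,\pi(h))$ if $(c,h)$ is admissible, and $F(h)=-M$ otherwise. Since $|F|\le M$, \eqref{eq:tv} shows that the optimal random decoder in Definition~\ref{dff:eta} satisfies
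\begin{equation}\label{eq:avg}
V_t(c)=\E F(H_t)\le\E F(\sigma(Z_t))+2M\eta_t.
\end{equation}
As $\sigma$ is independent of $H_t$, some fixed decoder satisfies \eqref{eq:avg} as well. From now on $\sigma$ is that decoder.

The histories $\sigma(Z_t)$ and $H_t$ have the same summary, so
\begin{equation}\label{eq:swap}
F(\sigma(Z_t))\le J_t\big(c,H_t,\pi(\sigma(Z_t))\big)+B_t.
\end{equation}
This is Lemma~\ref{lem:tree} when $(c,\sigma(Z_t))$ is admissible, and it follows from $J_t\ge-M$ otherwise. On the right side, agent $n$ follows the tree $\pi^n(\sigma^n(Z_t^n))$, which depends only on $Z_t^n$. These trees therefore form a plan whose root prescription $\lm$ is ASPS-based. By \eqref{eq:plan}, the right side of \eqref{eq:swap} has expectation at most $Q_t(c,\lm)+B_t$. Substituting this in \eqref{eq:avg} proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $D_t=G_t^c+\sum_{s=t}^TL_s$. Since $\sum_{s=t}^TB_s=\frac12G_t^p$, this is the right side of \eqref{eq:main}. Given $c$, let $z^0=\vth_t^0(c)$ and take $\lm$ from Proposition~\ref{prop:step}. We show by backward induction that $V_t(c)\le\Qc_t(z^0,\lm)+D_t$. This gives \eqref{eq:main}, because $V_t(c)=Q_t(c,\ga^*)$ and $\Qc_t(z^0,\lm)\le\Vc_t(z^0)$.

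For $t=T$, the claim follows from Proposition~\ref{prop:step} and (ASCS2). For $t<T$, put $W(o^0)=\Vc_{t+1}(\phi_{t+1}^0(z^0,\lm,o^0))$, so that $|W|\le T\Rb$ by \eqref{eq:cdp}. Then
\begin{align*}
V_t(c)&\le\E\big[R_t+V_{t+1}((c,\lm,O_{t+1}^0))\,\big|\,c,\lm\big]+L_t&&\text{by Proposition~\ref{prop:step}}\\
&\le\E\big[R_t+W(O_{t+1}^0)\,\big|\,c,\lm\big]+D_{t+1}+L_t&&\text{by induction and (ASCS1)}\\
&\le\Qc_t(z^0,\lm)+\ep_c+T\Rb\dl_c+D_{t+1}+L_t&&\text{by (ASCS2), (ASCS3), \eqref{eq:tv}}\\
&=\Qc_t(z^0,\lm)+D_t.
\end{align*}
Finally, (ASPS4) gives $2(T-s+1)\Rb\eta_s\le(T-s+1)\ep_p/2\le B_s$. Hence $L_s\le2B_s$ and $D_t\le G_t^p+G_t^c$, which is \eqref{eq:claim}.
\end{proof}

\section{\uppercase{Conclusion}}
Summaries that jointly predict rewards and observations need not support good decentralized decisions, and for this reason the bound of \cite{KS} fails in general. The deficiency accounts for the missing loss, and policy trees make the corrected bound short to prove. For learning, this means that training private encoders only on joint prediction losses does not by itself guarantee near-optimal policies. We have not determined whether the quadratic dependence of the $\ep_p$ term on the remaining time is necessary.

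\appendix
\section{Omitted Analysis in Section~\ref{sec:main}}\label{app:sharp}
Neither appendix is used in the proof of Theorem~\ref{thm:main}.

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
Write $X=O_1^{1:N}$, with values in $\Xc=\prod_n\Xc^n$, and $Z=\vth(X)$. By \eqref{eq:tv},
\[
2\Rb\eta_1=\min_\rho\ \max_{f:\Xc\to[-\Rb,\Rb]}\ \sum_\sigma\rho(\sigma)\big(\E f(X)-\E f(\sigma(Z))\big),
\]
where $\rho$ ranges over distributions on decoders. Von Neumann's minimax theorem allows the minimum and maximum of a bilinear function on a product of two polytopes to be exchanged. So there is an $f$ with $|f|\le\Rb$ such that
\begin{equation}\label{eq:sep}
\E f(\sigma(Z))\le\E f(X)-2\Rb\eta_1\quad\text{for every decoder }\sigma.
\end{equation}

Let the initial state be $X$, and let agent $n$ have action set $\Xc^n$. Set $R_1=f(A_1)$ if $\vth(A_1)=Z$, and $R_1=-\Rb$ otherwise. The system then moves to an absorbing state that records $R_1$. There the reward and the common observation both equal $R_1$, and the private observations are constant. Take $Z_s^n$ constant for $s\ge2$, and $Z_s^0=H_s^0$ for all $s$.

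The reward and the next observation are functions of $(Z,A_1)$ at time $1$, and of the FCS afterwards. Hence all four error parameters are zero. For $s\ge2$, a decoder is simply a joint history, and drawing it from $\P(H_s|c)$ shows that $\eta_s=0$.

Playing $A_1=X$ gives $V_1\ge T\,\E f(X)$, while $\Vc_1=T\max_\lm\E[R_1|\lm]$. If $\vth^n(\lm^n(z^n))\ne z^n$, then $R_1=-\Rb$ whenever $Z^n=z^n$. Replacing $\lm^n(z^n)$ by an element with summary $z^n$ therefore cannot lower the reward. So the maximum is attained at a decoder $\lm=\sigma$, for which $R_1=f(\sigma(Z))$. Now \eqref{eq:sep} gives $V_1-\Vc_1\ge2T\Rb\eta_1$, and Theorem~\ref{thm:main} gives the reverse inequality.
\end{proof}

\section{Omitted Analysis in Section~\ref{sec:comparison}}\label{app:comparison}

\begin{proof}[Proof of Proposition~\ref{prop:eta}]
Let $\mu=\P(H_t|c)$. Draw $\sigma^n(z^n)$ from $\P(H_t^n|c,z^n)$, independently for all $n$ and $z^n$. If $z^n$ has probability zero, use any fixed history with that summary. Let $K^n$ be the Markov kernel on joint histories that redraws the $n$th coordinate in this way from its summary. Then $\sigma(Z_t)$ has distribution $\mu K^1\cdots K^N$. With $z^n=\vth_t^n(c,h^n)$,
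\[
\mu(h)=\P(h^n|c)\,\P(h^{-n}|c,h^n),\qquad(\mu K^n)(h)=\P(h^n|c)\,\P(h^{-n}|c,z^n).
\]
So $\Kc(\mu,\mu K^n)$ is the $n$th term in the stated bound. Markov kernels do not increase total variation distance, and therefore
\[
\eta_t(c)\le\Kc(\mu,\mu K^1\cdots K^N)\le\sum_{n=1}^N\Kc\big(\mu K^{n+1}\cdots K^N,\ \mu K^nK^{n+1}\cdots K^N\big)\le\sum_{n=1}^N\Kc(\mu,\mu K^n).\qedhere
\]
\end{proof}

\end{document}
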